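\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\numberwithin{equation}{section}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{proposition}[theor]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theor]{Definition}
\newtheorem{remark}[theor]{Remark}

\title{A short proof of the limit theorem for least square estimators
under negatively superadditive dependent observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we give a short and self-contained proof of a theorem of Bertin,
Torres and Viitasaari, which identifies the almost sure limit of the rescaled
error of the least square estimator of a linear trend observed at random times.
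Their assumptions are unchanged: the gaps between observations are negatively
superadditive dependent with moments of order $2+r$, and the residuals are
increments of any continuous function. We show, directly from the definition of
the dependence, that the observation times are uniformly close to the regular
grid. The rest is the computation for a fixed design. In particular, Rosenthal's
inequality is not needed.
\end{abstract}

\section{Introduction}

In this note, we revisit the estimation of the slope $a$ in the regression model
\begin{equation}\label{eq:model}
Y_{\tau_k}=a\tau_k+W_{\tau_k}-W_{\tau_{k-1}},\qquad k\ge 1,
\end{equation}
where $W$ is continuous and $0=\tau_0<\tau_1<\cdots$ are random times whose gaps
have mean $1/N$. The data are either the $N(1)$ observations that fall in
$[0,1]$ or the first $N$ observations, and the sampling rate $N$ tends to
infinity.

Araya et al.\ \cite{renewal,jittered} prove that the least square estimator is
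strongly consistent when $W$ is a fractional Brownian motion and the sampling is
of renewal or jittered type. Bertin, Torres and Viitasaari \cite{BTV} allow any
continuous $W$, together with gaps that are negatively superadditive dependent
(NSD) in the sense of Hu \cite{Hu}. They show that the error, multiplied by the
sample size, tends almost surely to $3\int_0^1(W_1-W_s)\,ds$. Theirs is the only
proof of this result known to us. It goes through five auxiliary statements and
three Borel--Cantelli arguments, for the largest gap, the partial sums and the
denominator of the estimator. The last two rest on a Rosenthal inequality for
NSD variables, quoted from Shen et al.\ \cite{SWH}. The sample sizes $N(1)$ and
$N$ are then compared case by case.

In this work, the five auxiliary statements are replaced by the single fact that
\begin{equation}\label{eq:Delta}
\Delta_N:=\max_{0\le k\le 2N}\Big|\tau_k-\frac kN\Big|\longrightarrow 0
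\quad\text{almost surely.}
\end{equation}
Since \eqref{eq:Delta} is uniform in $k$, it applies to a random index as well
as to a deterministic one, and both sample sizes are handled at once. One could
deduce \eqref{eq:Delta} from the maximal inequality of \cite{SWH}, but it has a
direct proof of a few lines. After the gaps are capped, exponential moments
give tail bounds small enough to be summed over all $k$ and $N$. Apart from the
definition of NSD, the only probabilistic tools are Markov's inequality and one
application of the Borel--Cantelli lemma.

The techniques are classical, and our contribution is the shorter route.
Truncation followed by an exponential Markov inequality is the method of Fuk and
Nagaev \cite{FN}. Lita da Silva \cite{Lita}, among others, applies it to strong
laws for arrays with negatively dependent rows. The product inequality in
Lemma~\ref{lem:product} is a known consequence of negative dependence (see
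\cite{EG,Hu}), and the bounds on $N(1)$ are the usual ones of renewal theory.
Araya et al.\ already treat the numerator and the denominator separately. The
summation by parts is taken from \cite{BTV}, where it is also observed
(Remark~2.7) that a list of pathwise conditions on the times suffices for the
conclusion. None of these works is needed to check our proof.

Section~\ref{sec:model} sets out the model, the hypotheses and the theorems, and
Section~\ref{sec:proofs} contains the proofs.

\section{Linear regression model sampled at random times}\label{sec:model}

For each $N\ge1$, let $(t_j)_{j\ge1}$ be a sequence of positive random
variables, and put
\[
\tau_0=0,\qquad \tau_k=t_1+\dots+t_k,\qquad
N(1)=\sum_{k\ge1}\mathbf 1_{\{\tau_k\le1\}}.
\]
The dependence of $t_j$ and $\tau_k$ on $N$ is left implicit. All these
sequences and the process $W=(W_s)_{s\ge0}$ live on one probability space.
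Nothing is assumed about how the sequences for different $N$ are related to
each other or to $W$. The least square estimator based on the first $n\ge1$
observations of \eqref{eq:model} is
$\hat a_n=\sum_{k=1}^n\tau_kY_{\tau_k}\big/\sum_{k=1}^n\tau_k^2$, so that
\begin{equation}\label{eq:ratio}
n(\hat a_n-a)=
\frac{\sum_{k=1}^n\tau_k\,(W_{\tau_k}-W_{\tau_{k-1}})}
     {\frac1n\sum_{k=1}^n\tau_k^2}.
\end{equation}

\begin{defi}[Hu \cite{Hu}]\label{def:NSD}
Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Call
$\phi:\R^k\to\R$ \emph{superadditive} if
$\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$ for all $x,y$. A random vector
$X$ in $\R^k$ is \emph{NSD} if $\E\phi(X)\le\E\phi(X^*)$ for every superadditive
$\phi$ for which the expectations exist, where $X^*$ has independent coordinates
and the same one-dimensional marginals as $X$.
\end{defi}

The hypotheses are those of \cite{BTV}.
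\begin{itemize}
\item[$(H_1)$] $\E t_j=1/N$ for all $j$ and $N$.
\item[$(H_2)$] For some $r>0$ and $\tilde C>0$, the bound
$\E t_j^{2+r}\le\tilde C/N^{2+r}$ holds for all $j$ and $N$.
\item[$(H_3)$] $(t_1,\dots,t_k)$ is NSD for all $k$ and $N$.
\end{itemize}
The two results to be proved are Theorems 2.5 and 2.6 of \cite{BTV}.

\begin{theor}\label{thm:N1}
Assume $(H_1)$--$(H_3)$, and let $W$ be almost surely continuous. Then, with
probability one, $1\le N(1)<\infty$ for all large $N$ and
\[
\lim_{N\to\infty}N(1)\big(\hat a_{N(1)}-a\big)=3\int_0^1(W_1-W_s)\,ds.
\]
\end{theor}

\begin{theor}\label{thm:N}
Under the same assumptions, with probability one,
\[
\lim_{N\to\infty}N\big(\hat a_N-a\big)=3\int_0^1(W_1-W_s)\,ds.
\]
\end{theor}

The following two remarks concern the hypotheses and are not used in the proofs.

\begin{remark}
Hypothesis $(H_3)$ enters only through Lemma~\ref{lem:product}. It can therefore
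be weakened to negative orthant dependence \cite{EG}, meaning that
$\P(t_1\in I_1,\dots,t_k\in I_k)\le\prod_j\P(t_j\in I_j)$ whenever the $I_j$ are
half-lines pointing in the same direction (possibly empty or equal to $\R$).
Indeed, the inequality of the lemma then follows by taking
$I_j=\{x:e^{g(x)}>s_j\}$ and integrating over $s\in(0,\infty)^k$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:N1} is false for $r=0$, so no proof can rely on second moments
alone. Take the gaps independent over both $j$ and $N$, equal to $2$ with
probability $1/(4N^2)$, and otherwise equal to the constant $c_N\in(0,1/N)$
determined by $(H_1)$. Then $\E t_j^2\le2/N^2$. The first gap equal to $2$ has
its index in $[2,N/2]$ with probability asymptotic to $1/(8N)$. By the second
Borel--Cantelli lemma, almost surely $0<\tau_{N(1)}\le1/2$ for infinitely many
$N$. If $W_s=\max(s-1/2,0)$, then $\hat a_{N(1)}=a$ for these $N$, whereas
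$3\int_0^1(W_1-W_s)\,ds=9/8$.
\end{remark}

\section{Proofs}\label{sec:proofs}

Subsection~\ref{subsec:aux} establishes \eqref{eq:Delta}.
Subsection~\ref{subsec:main} derives both theorems from it by a deterministic
argument.

\subsection{Auxiliary results}\label{subsec:aux}

\begin{lem}\label{lem:product}
Assume $(H_3)$. If $g:\R\to\R$ is monotone, and bounded on $[0,\infty)$, then
\[
\E\prod_{j=1}^k e^{g(t_j)}\le\prod_{j=1}^k\E e^{g(t_j)}.
\]
\end{lem}

\begin{proof}
By Definition~\ref{def:NSD}, it is enough that $\phi(x)=\prod_je^{g(x_j)}$ be
superadditive. Put $m=\phi(x\wedge y)>0$. Then $\phi(x\vee y)=\phi(x)\phi(y)/m$,
and so
\[
\phi(x\vee y)+\phi(x\wedge y)-\phi(x)-\phi(y)
=\frac{(\phi(x)-m)(\phi(y)-m)}{m}\ge0,
\]
because monotonicity of $g$ gives the two factors the same sign.
\end{proof}

\begin{proposition}\label{prop:grid}
Under $(H_1)$--$(H_3)$, we have $\Delta_N\to0$ almost surely.
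\end{proposition}

\begin{proof}
Let $\lambda=N^{r/(4+2r)}$, so that $\lambda^2\le N$ and
$\lambda^{2+r}=N^{r/2}$, and set
\[
u_j=\min(\lambda t_j,1),\qquad Z_k=\sum_{j=1}^k\Big(u_j-\frac\lambda N\Big).
\]
For either choice of sign,
\[
e^{\pm\min(x,1)}\le1\pm x+x^2,\qquad x\ge0.
\]
On $[0,1]$ this follows from the exponential series, and beyond $1$ the left
side is constant while the right side increases. By $(H_2)$ we have
$\E(Nt_j)^2\le K:=1+\tilde C$. Taking $x=\lambda t_j$ and using $(H_1)$, we get
\[
\E e^{\pm u_j}\le1\pm\frac\lambda N+\frac{K\lambda^2}{N^2}
\le\exp\Big(\pm\frac\lambda N+\frac KN\Big).
\]
Lemma~\ref{lem:product} with $g(x)=\pm\min(\lambda x,1)$ now gives
$\E e^{\pm Z_k}\le e^{2K}$ for $k\le2N$.

If $\lambda t_j\le1$ for all $j\le2N$, then $Z_k=\lambda(\tau_k-k/N)$ for all
$k\le2N$. Hence, by Markov's inequality and $(H_2)$,
\begin{align*}
\P(\lambda\Delta_N>3\log N)
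&\le\sum_{j=1}^{2N}\P(\lambda t_j>1)
   +\sum_{k=1}^{2N}\P\big(e^{|Z_k|}>N^3\big)\\
&\le2N\,\frac{\tilde C\lambda^{2+r}}{N^{2+r}}+2N\,\frac{2e^{2K}}{N^3}
=\frac{2\tilde C}{N^{1+r/2}}+\frac{4e^{2K}}{N^2}.
\end{align*}
This is summable in $N$. By the Borel--Cantelli lemma, almost surely
$\Delta_N\le3\lambda^{-1}\log N$ for all large $N$, and this bound tends to
zero.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:N1} and Theorem \ref{thm:N}}
\label{subsec:main}

Fix an outcome for which $W$ is continuous and $\Delta_N\to0$, and take $N$ so
large that $\Delta_N<1$. Then $1<\tau_{2N}<3$. Thus $N(1)<2N$ and
\[
\frac{N(1)}N-\Delta_N\le\tau_{N(1)}\le1<\tau_{N(1)+1}
\le\frac{N(1)+1}N+\Delta_N,
\]
which shows that $N(1)/N\to1$. From now on let $n$ stand for either $N(1)$ or
$N$. In both cases $n/N\to1$ and $1\le n\le2N$ for large $N$, and therefore
$\tau_n\to1$.

Since $|\tau_k^2-(k/N)^2|\le5\Delta_N$ for $k\le2N$, the denominator in
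\eqref{eq:ratio} is
\begin{equation}\label{eq:den}
\frac1n\sum_{k=1}^n\tau_k^2=\frac{(n+1)(2n+1)}{6N^2}+O(\Delta_N)
\longrightarrow\frac13.
\end{equation}
Summation by parts turns the numerator into
\[
\tau_nW_{\tau_n}-\sum_{k=1}^nW_{\tau_{k-1}}(\tau_k-\tau_{k-1}).
\]
The last sum is a Riemann sum for $W$ on $[0,\tau_n]\subset[0,3]$, with mesh at
most $1/N+2\Delta_N\to0$. As $W$ is uniformly continuous on $[0,3]$, the sum
equals $\int_0^{\tau_n}W_s\,ds+o(1)$. Because $\tau_n\to1$, the numerator
converges to
\begin{equation}\label{eq:num}
W_1-\int_0^1W_s\,ds=\int_0^1(W_1-W_s)\,ds.
\end{equation}
Substituting \eqref{eq:den} and \eqref{eq:num} in \eqref{eq:ratio} proves both
theorems. \qed

\end{document}
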